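# THE EXACT SCOPE OF PORTFOLIO SEPARATION FOR OPTIMIZED-CERTAINTY-EQUIVALENT MAXIMIZING INVESTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal and Teboulle proved that investors who maximize the Optimized Certainty Equivalent (OCE), and who hold some of the safe asset, choose the same composition of risky assets whenever their utilities are rescalings of one another. We prove that this is the only restriction on compositions. Given $k$ investors and $n\ge2$ risky assets, every assignment of compositions that respects it is optimal in some market with $n+2k$ states. For investors whose utilities are rescalings of a single function, we drop the assumption that the safe asset is held and characterize exactly the possible lists of optimal portfolios. The first result also has an expected utility counterpart, which strengthens the Cass–Stiglitz theorem. Throughout, utilities are continuously differentiable, strictly increasing and strictly concave. They are defined on the real line, or on a right half-line with infinite marginal utility at its endpoint.

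**Key Words:** Portfolio Selection, Fund Separation, Optimized Certainty Equivalent, Incomplete Markets, Expected Utility

## 1. Introduction

Separation theorems go back to the mean-variance analysis of Markowitz [10] and Tobin [14]. Under expected utility (EU), Ross [12] described the return distributions that yield separation, and Cass and Stiglitz [5] described the utilities that do. Schachermayer, Sîrbu and Taflin [13] proved a theorem of the latter kind for Brownian markets. Hart [9] showed that the classical results on wealth effects extend to several risky assets essentially only under separation. Dybvig and Liu [7] characterized separation with $K$ funds. They obtained examples by adding inverse marginal utilities, a construction suited to complete markets.

The *Optimized Certainty Equivalent* of a random variable $Y$, introduced by Ben-Tal and Teboulle [1], is

$$S_u(Y)=\sup_{\eta\in\mathbb R}\{\eta+Eu(Y-\eta)\}.$$

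See [3], [6] for its relation to risk measures and divergence preferences, and [4] for an axiomatization. A utility $u$ generates the class

$$M_u=\{u_\alpha:\ u_\alpha(t)=u(\alpha t)/\alpha,\ \alpha>0\}.$$

The main result of [2], Theorem 4.1 there, concerns *diversifiers*, that is, OCE investors who hold a positive amount of the safe asset. Their risky holdings do not depend on wealth, and the composition of these holdings is the same throughout $M_u$.

The results on utilities just cited identify cases in which separation holds. They do not describe the portfolios that can occur when it fails. For the OCE, two questions remain. How are the portfolios of diversifiers from different classes related? What survives within one class when the safe asset is not held? We answer the first question for compositions, and the second for the entire portfolio.

Section 2 specifies the utilities and markets. Section 3 contains the main analytic step. For finitely many utilities from different classes, there is a market with one risky asset in which the optimal marginal utilities are linearly independent.

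In Section 4 we prove the main theorem. For any finite set of diversifiers and any $n\ge2$, compositions can be prescribed *arbitrarily*, one for each class $M_u$. Thus even two risky assets allow every pattern not excluded by [2]. It follows that a family meeting $\kappa$ classes needs exactly $\min(n,\kappa)$ risky funds in the worst case. The smaller counts available in complete markets do not persist.

Section 5 treats a single class $M_u$ without the diversifier assumption, and gives a necessary and sufficient condition for a finite list of portfolios to be optimal. In particular, fully invested investors with different values of $\alpha$ times wealth can have arbitrary compositions.

Section 6 carries the main theorem over to EU. Unless marginal utility is exponential or a shifted power, compositions can be prescribed arbitrarily at any finite set of sufficiently close wealth levels. To our knowledge these realization theorems are new for both criteria.

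Two devices in Section 3 are borrowed. Differentiating an optimizer along a contaminated distribution is Hampel's influence function [8]. Eliminating unknown functions from a functional equation by differentiation is Abel's method, as used in web geometry (see Pirio [11]).

## 2. The Portfolio Problem: Basic Properties

Let $\mathcal U$ be the class of $C^1$, strictly concave functions $u:(\underline t,\infty)\to\mathbb R$, where $-\infty\le\underline t<0$, such that

$$u'>0,\qquad u(0)=0,\qquad u'(0)=1,\qquad u'(\underline t+)=\infty\ \text{ if }\underline t>-\infty .$$

If $\underline t$ is finite, we put $u(\underline t)=u(\underline t+)$ and $u=-\infty$ to the left of $\underline t$. The class contains the normalized exponential, logarithmic and power utilities. We write $g=u'$. Two utilities are *equivalent* if they lie in the same class $M_u$.

A *market* consists of a safe return $\rho$ and a bounded random vector $R$ of $n$ risky returns, with $1,R_1,\dots,R_n$ linearly independent. Put $e=(1,\dots,1)^T$ and $\xi=R-\rho e$. An investor $(u,w)$ with wealth $w>0$, who puts the amounts $y$ into the risky assets, ends with $\rho w+y^T\xi$. Since $S_u(Y+c)=S_u(Y)+c$, the investor solves

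$$\text{(P)}\qquad \max\{s(y):\ y\ge0,\ e^Ty\le w\},\qquad s(y)=S_u(y^T\xi).$$

The investor is a *diversifier* if the solution satisfies $e^Ty<w$, and is *fully invested* otherwise. The *composition* of $y\ne0$ is the point $y/e^Ty$ of the unit simplex $\Delta$.

Problem (P) depends on the market only through $\xi$. Hence any $\xi$ can be realized with positive returns by taking $\rho$ large.

The following facts are essentially in [2]. We prove them because our class of utilities is larger.

**Proposition 2.1** Let $u\in\mathcal U$.

(a) The function $s$ is finite and strictly concave on $\mathbb R^n$, so (P) has a unique solution. A diversifier's solution maximizes $s$ over all $y\ge0$.

(b) Suppose that $y^T\xi+b$ takes values in a compact subset of $(\underline t,\infty)$ and that $Z=g(y^T\xi+b)$ has mean one. Then
$$s(y')\le s(y)+E[Z\xi]^T(y'-y)\qquad\text{for all }y'\in\mathbb R^n.\tag{2.1}$$

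(c) A portfolio $y$ is optimal for $(u_\alpha,w)$ if and only if $\alpha y$ is optimal for $(u,\alpha w)$.

**Proof:** The function $u(t)-t$ is nonpositive and upper semicontinuous, and it tends to $-\infty$ as $|t|\to\infty$. So, for bounded $Y$, the supremum $S_u(Y)=\sup_b\{Eu(Y+b)-b\}$ is finite and attained. Distinct pairs $(y,b)$ give distinct random variables $y^T\xi+b$, and therefore $s$ is strictly concave. A diversifier's solution is a local, hence global, maximizer on the orthant. This proves (a).

For (b), the tangent inequality for $u$ gives
$$Eu(y'^T\xi+b')-b'\le Eu(y^T\xi+b)-b+E[Z\xi]^T(y'-y).$$
Now take the supremum over $b'$. Part (c) follows from $S_{u_\alpha}(Y)=S_u(\alpha Y)/\alpha$. Q.E.D.

## 3. Marginal Utilities with One Risky Asset

In this section $u_1,\dots,u_k\in\mathcal U$ are pairwise inequivalent, with derivatives $g_i$ and endpoints $\underline t_i$. Let $\mathcal A$ be the space of real affine functions on $\mathbb R$.

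**Definition** A bounded random variable $X$, or its law, is *admissible* if $EX>0$ and, for each $i$, some $\gamma_i(x)=a_ix+b_i$ maps the support of $X$ into $(\underline t_i,\infty)$ and satisfies

$$E[g_i(\gamma_i(X))\,\ell(X)]=\ell(0)\qquad\text{for all }\ell\in\mathcal A.\tag{3.1}$$

An admissible $X$ is not constant. Equation (3.1) says that $\gamma_i$ is the unique maximizer of the strictly concave function
$$F_i(\gamma)=Eu_i(\gamma(X))-\gamma(0),\qquad\gamma\in\mathcal A.$$
The covariance of $g_i(\gamma_i(X))$ and $X$ is $-EX<0$, so $a_i>0$. Put

$$J=\{x:\gamma_i(x)>\underline t_i\text{ for all }i\},\qquad Z_i(x)=g_i(\gamma_i(x))\quad(x\in J).$$

The set $J$ is an open interval, unbounded above. Each $Z_i$ is continuous, positive and strictly decreasing on it.

Linear independence of some of the $Z_i$ on $J$ is witnessed by a nonzero determinant at finitely many points. It therefore persists under small changes of the $\gamma_i$. So does the property $Z_i\not\equiv Z_j$.

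**Lemma 3.1** Let $P$ be admissible, and let $C\subset J$ be a compact interval containing its support. If laws supported in $C$ converge weakly to $P$, then they are eventually admissible, and their maps $\gamma_i$ converge to those of $P$.

**Proof:** The corresponding concave functions converge to $F_i$ pointwise near $\gamma_i$, hence uniformly on every sufficiently small closed ball about $\gamma_i$. Since $\gamma_i$ is a strict maximizer, their maxima on the ball are eventually interior. An interior maximizer satisfies (3.1). The means also converge. Q.E.D.

Let $\mathcal D$ be the set of admissible laws that have a $C^\infty$ density and for which $Z_1,\dots,Z_k$ are pairwise distinct on $J$. We identify such a law with its density.

**Lemma 3.2** The set $\mathcal D$ is not empty.

**Proof:** Let $i\ne j$. At most one $\alpha>0$ satisfies $g_i(1)=g_j(\alpha)$. Suppose $g_i(t)=g_j(\alpha t)$ held for all $t>\underline t_i$. The endpoint condition would then give $\underline t_j=\alpha\underline t_i$, and the two utilities would be equivalent.

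We may therefore fix $\sigma_i\in(\underline t_i,0)$ such that no identity $g_i(t)=g_j(\alpha t)$, with $j\ne i$ and $\alpha>0$, holds on all of $[\sigma_i,\infty)$. An identity is understood to fail where its right side is undefined.

Suppose an admissible law has a point $x\in J$ with $\gamma_i(x)<\sigma_i$ for all $i$. Then its $Z_i$ are distinct. Indeed, $Z_i\equiv Z_j$ gives $g_i=g_j\circ\gamma_j\circ\gamma_i^{-1}$ on $[\sigma_i,\infty)$, and $\gamma_j\circ\gamma_i^{-1}$ fixes $0$ because $g_i(0)=g_j(0)=1$. It remains to construct such a law.

The ranges of the $g_i$ intersect in an open interval $K$ containing $1$. Choose $\mu\in(0,1)$ with $1/(1\pm\mu)\in K$, and let $P_0$ give mass $(1\pm\mu)/2$ to $\pm1$. This law is admissible, with $g_i(\gamma_i^0(\pm1))=1/(1\pm\mu)$. Choose $L>1$ with $\gamma_i^0(-L)<\sigma_i$ for all $i$, and put
$$P_\varepsilon=(1-\varepsilon)P_0+\varepsilon\delta_{-L}.$$
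Under $P_\varepsilon$, a function $D$ satisfies $ED(X)=1$ and $E[XD(X)]=0$ exactly when

$$D(\pm1)=\frac{1-q\pm Lq}{(1-\varepsilon)(1\pm\mu)},\qquad q=\varepsilon D(-L).\tag{3.2}$$

Take $D(-L)=1$. For small $\varepsilon$ all three values of $D$ lie in $K$, and
$$F_i(\gamma)=E[u_i(\gamma(X))-D(X)\gamma(X)].$$
Each of the three terms is bounded above, and tends to $-\infty$ as the corresponding value of $\gamma$ becomes unbounded. Thus $F_i$ has a maximizer $\gamma_i^\varepsilon$. It cannot send an atom to a finite $\underline t_i$, because the derivative of $F_i$ in the direction of $\gamma=0$ would then be $+\infty$. Hence $P_\varepsilon$ is admissible for small $\varepsilon$.

Suppose $\gamma_i^\varepsilon(-L)\ge\sigma_i$ along a sequence $\varepsilon\to0$. Apply (3.2) to $D=g_i\circ\gamma_i^\varepsilon$. Since $q\le\varepsilon g_i(\sigma_i)\to0$, we obtain $\gamma_i^\varepsilon\to\gamma_i^0$, which contradicts the choice of $L$.

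So for small $\varepsilon$ the $Z_i$ of $P_\varepsilon$ are distinct. By Lemma 3.1, convolving $P_\varepsilon$ with a sufficiently narrow smooth density gives an element of $\mathcal D$. Q.E.D.

The next lemma shows that different investors respond differently to a suitable change in the distribution.

**Lemma 3.3** Let $f\in\mathcal D$, and let $h$ be a $C^\infty$ probability density with compact support in $J$.

(a) For small $\theta\ge0$, the density $f_\theta=(1-\theta)f+\theta h$ belongs to $\mathcal D$. Its maps are $\gamma_i\circ A_i^\theta$, where $A_i^\theta\in\mathcal A$ is $C^\infty$ in $\theta$ and $A_i^0(x)=x$.

(b) Put $v_i=\partial_\theta A_i^\theta|_{\theta=0}$. For every nonzero linear functional $\Lambda$ on $\mathcal A$, the density $h$ can be chosen so that $\Lambda(v_1),\dots,\Lambda(v_k)$ are pairwise distinct.

**Proof:** (a) Membership in $\mathcal D$ follows from Lemma 3.1. The equations for $A=A_i^\theta$ are
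$$\int Z_i(A(x))\,\ell(x)f_\theta(x)\,dx=\ell(0),\qquad\ell\in\mathcal A.$$
Taking $A(x)$ as the integration variable shows that the left side is $C^\infty$ in $(A,\theta)$ near the identity map and $\theta=0$. Its derivative there with respect to $A$, in the direction $v$, is
$$-\int Z_i\,(v\ell f)'\,dx=-H_i(v,\ell),\qquad\text{where}\quad H_i(v,\ell)=-\int v\ell f\,dZ_i .$$
The Stieltjes measure $-dZ_i$ is positive on every open subinterval of $J$. So the symmetric form $H_i$ is positive definite. The implicit function theorem gives (a), and also

$$H_i(v_i,\ell)=\int\big(Z_i\ell-\ell(0)\big)h\,dx,\qquad\ell\in\mathcal A.\tag{3.3}$$

(b) Define $\ell_i\in\mathcal A\setminus\{0\}$ by $H_i(\cdot,\ell_i)=\Lambda$, and put $\psi_i=Z_i\ell_i-\ell_i(0)$. By (3.3), $\Lambda(v_i)=\int\psi_ih\,dx$.

It suffices to show that $\psi_i\not\equiv\psi_j$ on $J$ for $i\ne j$. Each pair is then separated by some density $h$, and a generic convex combination of these densities separates all pairs.

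Suppose $\psi_i\equiv\psi_j$. Since $\int Z_if\,dx=1$, the product rule gives
$$\int f\,d\psi_i=-H_i(1,\ell_i)+\ell_i'=-\Lambda(1)+\ell_i'.$$
Thus $\ell_i$ and $\ell_j$ have the same slope, and $c=\ell_j-\ell_i$ is a constant. The identity $\psi_i=\psi_j$ becomes
$$\ell_i\,(Z_i-Z_j)=c\,(Z_j-1).$$
If $c=0$, then $Z_i\equiv Z_j$, contrary to $f\in\mathcal D$.

If $c\ne0$, then $Z_i-Z_j$ can vanish only where $Z_j=1$, hence at no more than one point. Some affine $\ell$ then makes $\ell\,(Z_i-Z_j)$ positive except at one point at most. This is impossible, since $\int\ell\,(Z_i-Z_j)f\,dx=0$ by (3.1). Q.E.D.

**Lemma 3.4** For some $f\in\mathcal D$, the functions $Z_1,\dots,Z_k$ are linearly independent on $J$.

**Proof:** Choose $f\in\mathcal D$ to maximize the number of index sets $I\subset\{1,\dots,k\}$ for which $(Z_i)_{i\in I}$ is independent. Suppose the whole family is dependent. After renumbering, let $\{1,\dots,m\}$ be a minimal dependent set. Then $m\ge2$.

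*Step 1: the relation persists.* Take $h$ as in Lemma 3.3. Independent sets remain independent for $f_\theta$ when $\theta\ge0$ is small. By maximality, dependent sets remain dependent. Hence

$$\sum_{i=1}^mc_i(\theta)\,Z_i(A_i^\theta(x))=0,\qquad c_m(\theta)=1,\tag{3.4}$$

on the interval $J_\theta$ associated with $f_\theta$. Every compact subset of $J$ lies in $J_\theta$ for small $\theta$. By minimality, all the numbers $c_i=c_i(0)$ are nonzero.

The functions $c_i(\theta)$ are $C^\infty$. To see this, choose $\chi_1,\dots,\chi_{m-1}\in C_c^\infty(J)$ such that the matrix $(\int Z_i\chi_j)_{i,j<m}$ is invertible. Integrate (3.4) against the $\chi_j$ and apply Cramer's rule. The integrals are smooth in $\theta$ by a change of variable.

*Step 2: a differential system.* Derivatives in $x$ are taken in the sense of distributions on $J$. For $0\le j\le m-1$, differentiate (3.4) $j$ times at $\theta=0$. Every $\theta$-derivative of $A_i^\theta(x)$ is affine in $x$, so the chain rule gives
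$$\sum_i\Big(c_iv_i^jZ_i^{(j)}+\sum_{r<j}q_{ijr}Z_i^{(r)}\Big)=0,$$
with polynomials $q_{ijr}$ of degree at most $r$. Differentiating a further $m-1-j$ times in $x$ gives

$$\sum_ic_iv_i^jZ_i^{(m-1)}=\sum_i\sum_{r\le m-2}\tilde q_{ijr}Z_i^{(r)},\qquad\deg\tilde q_{ijr}\le r-(m-1-j).\tag{3.5}$$

A negative degree bound means that the polynomial is zero.

Fix $i$. The coefficient of $T^j$ in $\prod_{i'\ne i}(T-v_{i'}(x))$ has degree at most $m-1-j$ in $x$. Multiply (3.5) by this coefficient and sum over $j$. We obtain

$$c_i\,\Pi_i\,Z_i^{(m-1)}=\sum_{i'}\sum_{r\le m-2}Q_{ii'r}Z_{i'}^{(r)},\qquad\Pi_i=\prod_{i'\ne i}(v_i-v_{i'}),\qquad\deg Q_{ii'r}\le r.\tag{3.6}$$

Thus, whenever the $v_i$ are distinct, the vector $Y=(Z_i^{(r)})_{i\le m,\,r\le m-2}$ satisfies a system $Y'=B_hY$. The matrix $B_h$ is rational. Its poles lie among the zeros of the functions $v_i-v_{i'}$, and are therefore real. The vector $Y$ does not depend on $h$.

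*Step 3: continuation to an entire function.* By Lemma 3.3(b), choose $h_\infty$ so that the $v_i$ have distinct slopes. Let $(x_0,\infty)\subset J$ contain no pole of $B_{h_\infty}$. On this interval $Y$ is a classical solution, since multiplying it by the inverse of a fundamental matrix gives a distribution with zero derivative. Its restriction to the interval therefore extends holomorphically to the simply connected domain $\mathbb C\setminus(-\infty,x_0]$.

Let $x_*$ be the infimum of those $x\le x_0$ for which it extends holomorphically to $\mathbb C\setminus(-\infty,x]$. Suppose $x_*$ is finite. Apply Lemma 3.3(b) with $\Lambda(v)=v(x_*)$. This gives an $h$ for which $B_h$ is holomorphic in a disc about $x_*$.

By the identity theorem, the extension satisfies $Y'=B_hY$ in this disc slit along $(-\infty,x_*]$. There it agrees with a solution that is holomorphic in the whole disc. This contradicts the definition of $x_*$. Hence the extension is entire.

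*Step 4: growth.* For $h_\infty$, each $\Pi_i$ has degree exactly $m-1$. Form the vector
$$W(z)=\big(z^rZ_i^{(r)}(z)\big)_{i\le m,\,r\le m-2}$$
from the entire extensions. The degree bounds in (3.6) give $|zW'(z)|\le C|W(z)|$ for large $|z|$. By Gronwall's inequality along rays, $W$ has polynomial growth.

Liouville's theorem now shows that $Z_1$ is a polynomial on $(x_0,\infty)$. But no polynomial is positive and strictly decreasing on a right half-line. This contradiction proves the lemma. Q.E.D.

**Proposition 3.1** For every $N\ge2k+2$ there is an admissible $X$, taking exactly $N$ values, for which the random variables $Z_1(X),\dots,Z_k(X)$ are linearly independent.

**Proof:** Take $f$ from Lemma 3.4 and put
$$\Phi(x)=\big(1,\,x,\,Z_1(x),\dots,Z_k(x),\,xZ_1(x),\dots,xZ_k(x)\big)\in\mathbb R^{2k+2}.$$
By Carathéodory's theorem, $\int\Phi f\,dx$ is a convex combination of affinely independent vectors $\Phi(x_1),\dots,\Phi(x_r)$ with $x_j\in J$. These vectors are linearly independent, because their first coordinates equal $1$. The weights define an admissible law $P$ with the same maps $\gamma_i$.

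Add points of $J$ until their images form a basis of the span of $\Phi(J)$. The $Z_i$ are independent on the resulting set, which has at most $2k+2$ points. Enlarge it within $J$ to $N$ points. Finally, mix $P$ with a small multiple of the uniform law on these points, and apply Lemma 3.1. Q.E.D.

## 4. A Converse Separation Theorem

We first show how independence with one risky asset gives control over compositions with $n$ risky assets. Random variables on $N$ states of positive probability are identified with vectors in $\mathbb R^N$, with inner product $E[YY']$.

**Lemma 4.1** Let $N\ge k+n$, and let $X\in\mathbb R^N$ be nonconstant. Let $\zeta_1,\dots,\zeta_k$ be continuous maps from a neighborhood of $X$ into the positive random variables, with $\zeta_1(X),\dots,\zeta_k(X)$ linearly independent.

Then for any $p_1,\dots,p_k\in\Delta$ there is $\xi=(\xi_1,\dots,\xi_n)$, with all components arbitrarily close to $X$, such that $1,\xi_1,\dots,\xi_n$ are linearly independent and

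$$E[\zeta_i(p_i^T\xi)\,\xi]\ \text{ is a multiple of }e\ \text{ for every }i.\tag{4.1}$$

**Proof:** The orthogonal complement of the $\zeta_i(X)$ has dimension $N-k\ge n$. It does not contain $1$, so it meets the span of $1$ and $X$ in dimension at most one. Choose $V_2^0,\dots,V_n^0$ in this complement so that $1,X,V_2^0,\dots,V_n^0$ are independent. Let $\mathcal B$ be a closed ball about $V^0=(V_2^0,\dots,V_n^0)$ on which this independence persists.

For $V\in\mathcal B$ and small $\varepsilon>0$, put
$$\xi_1=X,\qquad\xi_j=X+\varepsilon V_j\quad(j\ge2).$$
The $k$ vectors $\zeta_i(p_i^T\xi)$ are independent and depend continuously on $(\varepsilon,V)$. Let $T_\varepsilon(V)$ be obtained by projecting each $V_j^0$ onto their orthogonal complement.

The map $T_\varepsilon$ is continuous, and it tends to the constant $V^0$ uniformly on $\mathcal B$ as $\varepsilon\to0$. For small $\varepsilon$, Brouwer's theorem gives a fixed point in $\mathcal B$. At this point $E[\zeta_i(p_i^T\xi)(\xi_j-\xi_1)]=0$ for all $i$ and $j$, which is (4.1). Q.E.D.

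We can now state the main result.

**Theorem 4.1** Let $n\ge2$. Let $(u_i,w_i)$, $i=1,\dots,k$, be investors with $u_i\in\mathcal U$ and $w_i>0$, and let $p_1,\dots,p_k\in\Delta$. The following are equivalent.

(a) In some market with $n$ risky assets, every investor $i$ is a diversifier whose optimal risky portfolio is nonzero and has composition $p_i$.

(b) $p_i=p_j$ whenever $u_j\in M_{u_i}$.

Under (b), the market can be chosen free of arbitrage, with positive returns and $n+2k$ states. It can also be chosen so that these portfolios remain optimal when borrowing and short sales are allowed.

**Proof:** That (a) implies (b) is the separation theorem of [2]. In our setting it follows from Proposition 2.1(a),(c).

Assume (b). Select one utility from each class that occurs, and apply Proposition 3.1 to the selected utilities with $N=n+2k$. Let $X$ be the resulting random variable.

By Lemma 3.1, every $Y\in\mathbb R^N$ near $X$ is admissible, and its maps $\gamma_i^Y(x)=a_i^Yx+b_i^Y$ are continuous in $Y$. Apply Lemma 4.1 to
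$$\zeta_i(Y)=g_i(\gamma_i^Y(Y)),$$
and let $\xi$ be the resulting vector.

For $Y=p_i^T\xi$, equation (3.1) gives $E\zeta_i(Y)=1$ and $E[\zeta_i(Y)\,p_i^T\xi]=0$. Together with (4.1) and $e^Tp_i=1$, this yields
$$E[\zeta_i(Y)\,\xi]=0.\tag{4.2}$$
By (2.1), the portfolio $a_i^Yp_i$ maximizes $S_{u_i}(y^T\xi)$ over all $y\in\mathbb R^n$, and $a_i^Y>0$. For any other utility in the same class, the unconstrained maximizer is a positive multiple of this one.

Replacing $\xi$ by $\lambda\xi$ divides all these portfolios by $\lambda$. For large $\lambda$, each investor's portfolio costs less than $w_i$, and so solves (P). Now choose $\rho$ large enough to make all returns positive. Since $\zeta_i(Y)>0$, equation (4.2) excludes arbitrage. Q.E.D.

**Corollary 4.1** Let $n\ge2$.

(a) Let $\mathcal F\subset\mathcal U$ meet exactly $\kappa$ classes, where $1\le\kappa\le\infty$. Consider the span of the optimal risky portfolios of all diversifiers with utilities in $\mathcal F$. Its largest dimension over markets with $n$ risky assets is $\min(n,\kappa)$.

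(b) Let $u_1,\dots,u_k\in\mathcal U$ be pairwise inequivalent. Let $y_1,\dots,y_k\in\mathbb R^n_+$ be linearly independent, with $e^Ty_i\le w_i$. Then in some market $y_i$ is optimal for $(u_i,w_i)$ for every $i$.

**Proof:** (a) Each class contributes at most one dimension. For equality, assign different coordinate vectors to $\min(n,\kappa)$ classes in Theorem 4.1.

(b) Take the $p_i$ to be different coordinate vectors. Let $\bar y_i$ be the unconstrained maximizers given by Theorem 4.1, and choose an invertible matrix $T$ with $Ty_i=\bar y_i$ for all $i$. The excess returns $T^T\xi$ have the required property. Q.E.D.

**Remark 4.1** Incomplete markets are essential here. Let the inverse marginal utilities be
$$I_\lambda(z)=-\lambda\log z+(1-\lambda)(z^{-1}-1),\qquad0<\lambda<1.$$
No two are proportional, so they define pairwise inequivalent members of $\mathcal U$. In a finite complete market with state price density $D$, the unconstrained optimal gain is $I_\lambda(D)$ plus a constant. Two risky funds therefore serve the whole family, by the mechanism of [7]. In general markets, Corollary 4.1 shows that this family can require all $n$ assets.

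**Remark 4.2** The number of states has the optimal order. Suppose the $u_i$ are pairwise inequivalent and $C^2$, with $u_i''<0$. In markets with $N$ states, the implicit function theorem makes interior optimal compositions $C^1$ functions of fewer than $N(n+1)$ parameters. To cover a set of dimension $k(n-1)$, one needs $N(n+1)\ge k(n-1)$, and hence $N\ge k/3$. In addition $N\ge n+1$.

## 5. The Case of Fully Invested Investors

We now fix one class $M_u$ and allow the budget constraint to bind. The following theorem lists all the restrictions on optimal portfolios, including those on their sizes.

**Theorem 5.1** Let $u\in\mathcal U$ and $n\ge2$. For $i=1,\dots,k$, let $\alpha_i,w_i>0$ and $y_i\in\mathbb R^n_+$. There is a market in which $y_i$ is optimal for $(u_{\alpha_i},w_i)$ for every $i$ if and only if, for some $\tau\ge0$,

(a) $\alpha_i\,e^Ty_i=\min(\alpha_iw_i,\tau)$ for all $i$, and

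(b) $\alpha_iy_i=\alpha_jy_j$ whenever $\min(\alpha_iw_i,\tau)=\min(\alpha_jw_j,\tau)$.

The market can be chosen free of arbitrage, with positive returns and at most $n+k$ states.

**Proof:** By Proposition 2.1(c), we may replace $(u_{\alpha_i},w_i,y_i)$ by $(u,\alpha_iw_i,\alpha_iy_i)$. So assume that every $\alpha_i=1$.

*Only if.* Let $\bar y$ be the portfolio of a wealthiest investor, and put $\tau=e^T\bar y$. If $w_i\ge\tau$, then $y_i=\bar y$ by uniqueness.

If $w_i<\tau$, then $e^Ty_i=w_i$. Otherwise $y_i$ would maximize $s$ on the orthant and would equal $\bar y$, which investor $i$ cannot afford. Investors with equal wealth have equal portfolios. This proves (a) and (b).

*If.* When $\tau=0$, take any market with $n+1$ states and $E\xi=0$. Then (2.1) shows that $y=0$ is optimal.

When $\tau>0$, let $t_1<\dots<t_r$ be the distinct values of $\min(w_i,\tau)$. Write the corresponding portfolios as $t_jp_j$, with $p_j\in\Delta$.

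The functions $x\mapsto g(t_jx)$ are linearly independent on $(0,\infty)$. Indeed, $G(x)=g(\exp x)$ is bounded and strictly decreasing on $\mathbb R$, so $\nu=-dG$ is a finite nonzero positive measure. Write $\hat\nu(\omega)=\int\exp(-\mathrm i\omega x)\,d\nu(x)$. A relation $\sum_jc_jg(t_jx)=0$ implies
$$\hat\nu(\omega)\sum_jc_jt_j^{\,\mathrm i\omega}=0\qquad(\omega\in\mathbb R).$$
Since $\hat\nu$ does not vanish near $0$, all the $c_j$ are zero.

Choose $N=n+k$ points of $[0,\infty)$, including $0$, on which these functions are independent. Let $X$ equal $0$ with probability $1-\varepsilon$, and let it be equally likely to take each of the other values.

As $\varepsilon\to0$, we have $Eg(t_jX+b)\to g(b)$ for $b$ near $0$. So the equation $Eg(t_jX+b)=1$ has a root, and this root tends to $0$. Fix $\varepsilon$ small. By strict monotonicity, the root $b_j(Y)$ of $Eg(t_jY+b)=1$ exists and is continuous for $Y$ near $X$. The maps
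$$\zeta_j(Y)=g(t_jY+b_j(Y))$$
then satisfy the hypotheses of Lemma 4.1.

That lemma gives $\xi$ and numbers $\lambda_j$ with $E[\zeta_j(p_j^T\xi)\,\xi]=\lambda_je$. Replace $\xi$ by $\xi-\lambda_re$, and increase each $b_j$ by $t_j\lambda_r$. The marginal utilities do not change, and $\lambda_j$ becomes $\lambda_j-\lambda_r$. By (2.1), $t_rp_r$ now maximizes $s$ on $\mathbb R^n$, and $t_jp_j$ maximizes $s$ on the hyperplane $e^Ty=t_j$.

If $j<r$ and $e^Ty\le t_j$, the segment from $y$ to $t_rp_r$ meets that hyperplane at a point $y'$. By concavity,
$$s(y)\le s(y')\le s(t_jp_j).$$
The investors assigned $t_jp_j$ with $j<r$ have wealth exactly $t_j$, and the others have wealth at least $t_r$. Thus every assigned portfolio is optimal. Absence of arbitrage and positivity of returns follow as in Theorem 4.1. Q.E.D.

For investors with $\alpha_iw_i>\tau$, conditions (a) and (b) reproduce the separation theorem of [2]. At the other extreme, taking $\tau=\max_i\alpha_iw_i$ shows that fully invested investors with distinct values of $\alpha_iw_i$ can have arbitrary compositions. This holds for every $u\in\mathcal U$, including the exponential utility.

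**Remark 5.1** We do not characterize the portfolios of fully invested investors from several classes. Further restrictions can occur in that case.

Take $g_1(t)=\exp(-t)$, $g_2(t)=\exp(-2t)$ and $g_3=(g_1+g_2)/2$, with equal wealths. At any portfolio, the third investor's mean-one marginal utility is a convex combination of those of the first two. The same is then true of the gradients of their objectives. So whenever the first two investors choose the same portfolio, the third chooses it too.

## 6. The Case of Expected Utility

Fix $\rho>0$. An EU investor with wealth $w_i$ and utility $U_i$ of terminal wealth maximizes $Eu_i(y^T\xi)$ under the constraints of (P), where

$$u_i(t)=\frac{U_i(\rho w_i+t)-U_i(\rho w_i)}{U_i'(\rho w_i)}.\tag{6.1}$$

Because $\rho$ is now fixed, we do not require the risky returns to be positive.

**Theorem 6.1** Let $n\ge2$, and suppose that the functions (6.1) belong to $\mathcal U$. Then statements (a) and (b) of Theorem 4.1 are equivalent for EU investors. Under (b), the market can be chosen free of arbitrage and with $n+2k$ states.

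**Proof:** That (a) implies (b) follows from strict concavity and $Eu_\alpha(Y)=Eu(\alpha Y)/\alpha$.

For the converse, repeat Section 3 with $\mathcal A$ replaced by the *linear* functions. Condition (3.1) becomes $E[Xg_i(a_iX)]=0$. This forces $a_i>0$, since $Xg_i(aX)\ge X$ when $a\le0$. Now $0\in J$ and $Z_i(0)=1$. Three arguments change.

(i) In Lemma 3.2, take $\mu$ so small that each of the strictly decreasing functions
$$\phi_i(a)=(1+\mu)g_i(a)-(1-\mu)g_i(-a)$$
has a root $a_i^0>0$. This root defines $\gamma_i^0$. Admissibility of $P_\varepsilon$ is proved with the same $D$ as before. If $\gamma_i^\varepsilon(-L)\ge\sigma_i$ along a sequence $\varepsilon\to0$, then (3.1) gives $\phi_i(a_i^\varepsilon)\to0$. Hence $a_i^\varepsilon\to a_i^0$, which is the same contradiction.

(ii) In Lemma 3.3(b), each $\ell_i$ is a nonzero multiple of $x$. So $\psi_i\equiv\psi_j$ makes $Z_i/Z_j$ constant, and evaluation at $0$ gives $Z_i\equiv Z_j$. We can therefore choose $h$ so that $A_i^\theta(x)=x\exp\beta_i(\theta)$, with $\beta_i(0)=0$ and the numbers $\beta_i'(0)$ distinct.

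(iii) In Lemma 3.4, keep Step 1 and replace Steps 2–4 as follows. Put $G_i(x)=Z_i(\exp x)$ and $\nu_i=-dG_i$. Each $\nu_i$ is a finite nonzero positive measure. Equation (3.4) holds on $(0,\infty)$ and gives
$$\sum_{i=1}^mc_i(\theta)\exp\big(\mathrm i\omega\beta_i(\theta)\big)\,\hat\nu_i(\omega)=0\qquad(\omega\in\mathbb R).$$
Take the derivatives of orders $0,\dots,m-1$ at $\theta=0$. They form a homogeneous linear system for the $\hat\nu_i(\omega)$. Its determinant is a polynomial in $\omega$ with leading term
$$(\mathrm i\omega)^{m(m-1)/2}\prod_ic_i\prod_{i<j}\big(\beta_j'(0)-\beta_i'(0)\big),$$
which is nonzero. So the $\hat\nu_i$ vanish outside a finite set. This is impossible, since they are continuous and positive at $0$.

Proposition 3.1 and Lemma 4.1 now apply unchanged and give (4.2). By the tangent inequality, (4.2) is sufficient for an unconstrained EU optimum. Rescaling $\xi$ completes the proof. Q.E.D.

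**Corollary 6.1** Let $U$ be $C^1$ and strictly concave on $(\underline t,\infty)$, with $U'>0$ and with $U'(\underline t+)=\infty$ if $\underline t$ is finite. Suppose that $U'$ is of neither of the forms $c\exp(-\lambda t)$ and $c(t-\underline t)^{-\lambda}$.

Then every $w>0$ with $\rho w>\underline t$ has a neighborhood with the following property. For any distinct $w_1,\dots,w_k$ in it, any $n\ge2$ and any $p_1,\dots,p_k\in\Delta$, there is a market in which the EU investor $(U,w_i)$ is a diversifier with composition $p_i$, for every $i$. In particular, no fixed number of funds serves $U$ in all markets.

**Proof:** Let $\Gamma$ be the group of increasing affine bijections $A$ of $(\underline t,\infty)$ for which $(U'\circ A)/U'$ is constant. Two wealth levels $w_i,w_j$ give equivalent functions (6.1) exactly when an element of $\Gamma$ maps $\rho w_i$ to $\rho w_j$.

If $\underline t$ is finite, $\Gamma$ consists of dilations about $\underline t$. If $\underline t=-\infty$, it consists of translations. Indeed, an element with a fixed point satisfies $U'\circ A=U'$, and so is the identity.

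In either case $\Gamma$ is a closed subgroup of a group isomorphic to $\mathbb R$. If it is the whole group, Cauchy's functional equation gives one of the two excluded forms. Hence $\Gamma$ is discrete, and the wealth levels in a small neighborhood of $w$ are pairwise inequivalent. Apply Theorem 6.1. Q.E.D.

The two excluded forms are the separating utilities of Cass and Stiglitz [5] that satisfy our assumptions. For these utilities the composition chosen by a diversifier is independent of wealth. For every other such utility, the compositions at finitely many sufficiently close wealth levels are subject to no restriction.
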